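# Lower bounds for weighted quadratic problems arising in parametric Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukova, Tchemisova and Kurdina describe the splitting of active indices in parametric Semi-infinite Programming by a weighted quadratic problem $P(\mathbf p)$, which depends on a vector $\mathbf p=(p_j)$ of positive integers. For the so-called right vectors $\mathbf p$ this problem has a simple structure. We study how much of it survives for other vectors. Let $\kappa=\sum_j(p_j-1)$.

Suppose first that some $p_j$ equals one and the data are *standard* (identity matrix, nonnegative orthants, strictly copositive forms, no additional linear variables). We characterize the possible sets of optimal weights. They include every nonempty compact symmetric semialgebraic set of positive weights. When the optimal vector $x\in\mathbb R^n$ is unique and $1\le\kappa<n/4$, the worst-case order of growth in $x$ lies between $2(n/3\kappa)^\kappa$ and $1+(6n/\kappa)^\kappa$.

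For general data, deciding whether a value is reachable, or whether a point fails to be a local minimizer, is in NP if $\kappa$ is bounded. Both questions are $\exists\mathbb R$-hard along every efficiently computable sequence of parameter vectors whose $s$th term has $\kappa\ge s$.

**Keywords:** Nonlinear Programming (NLP); Semi-infinite Programming (SIP); Quadratic Programming (QP); order of growth; existential theory of the reals

**AMS Subject Classification:** 90C30, 90C34, 90C60, 14P10

## 1. Introduction

A Semi-infinite Programming (SIP) problem has finitely many variables and one constraint for each point of an infinite index set. When its data are perturbed, an active index may split into several branches. To describe this effect, Kostyukova, Tchemisova and Kurdina [7] introduced an auxiliary NLP problem $P(\mathbf p)$, in which the $j$th active index is given $p_j$ branches. For the *right* vectors $\mathbf p$, its variables are meant to represent the derivative $x$ of the solution, the derivatives $t_{kj}$ of the branches, and the limits $y_{kj}$ of their multipliers, which we call *weights*.

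For fixed weights, $P(\mathbf p)$ is a QP problem, and [7] regards it as a weighted QP problem. For arbitrary $\mathbf p$, that paper proves a constraint qualification, first order necessary conditions and an existence theorem. It also gives a sufficient optimality condition and an algorithm for finding right vectors. Further existence conditions and another algorithm appear in [8].

Much more is known for ordinary QP problems. Their solution sets are finite unions of polyhedra, second order conditions characterize local optimality [5], and their decision version belongs to NP [13]. It is natural to ask whether the special form of $P(\mathbf p)$ allows the results of [7] to be strengthened in the same way. The present paper shows how far this is possible. Put $\kappa=\sum_j(p_j-1)$. The *standard* data mentioned below are defined in section 2 and satisfy all the assumptions of [7].

- For standard data with some $p_j=1$, the sets of optimal weights are exactly the nonempty compact semialgebraic sets that are closed under renumbering and subdividing branches (Theorem 4.1).
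- For standard data with a unique optimal $x\in\mathbb R^n$, the order of growth in $x$ is at most $1+\max_{i\le\kappa}2^i\binom ni$. If some $p_j=1$ and $1\le\kappa<n/4$, this is optimal up to a factor $C^\kappa$ with an absolute constant $C$ (Theorem 5.2).
- Reachability of a value and failure of local optimality have short certificates when $\kappa$ is bounded. Both become hard for the existential theory of the reals, $\exists\mathbb R$, when $\kappa$ may grow polynomially, even with a single active index (Theorem 6.3).

In the examples behind the first two results, one more branch restores a piecewise polyhedral set of optimal weights and quadratic growth. So the structure supplied by the sufficient condition of [7] can be lost completely when a single parameter is too small by one.

Besides [7, 8], the closest earlier results concern other classes of problems. Universality theorems go back to Mnëv [9], and our hardness proofs start from the problem ETR-INV of [1]. Irrational minimizers of cubic polynomials on polytopes are studied in [2], and NP-completeness of linear programs with a parametric constraint matrix in [4]. General bounds on the order of growth, such as Kollár's [6], are exponential in the total number of variables. Ours is polynomial in $n$ for fixed $\kappa$ and does not depend on the dimension of the indices. The chain of powers in section 5 is the classical example from that theory. The number $2^i\binom ni$ is the algebraic degree of quadratically constrained QP found by Nie and Ranestad [11], and we adapt their passage from generic to special data.

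Section 2 states the problem. Section 3 contains the basic construction, which is applied to optimal weights in section 4 and to the order of growth in section 5. Section 6 treats complexity. An example and conclusions follow in sections 7 and 8. Two technical proofs are placed in the appendices.

## 2. Problem statement

Let $J$ and $I=I_1\cup I_2$ be finite sets, with $|J|\le n$. The data consist of a positive semidefinite matrix $D\in\mathbb R^{n\times n}$, vectors $c,q_i\in\mathbb R^n$, numbers $\omega_i$, matrices $A_j\in\mathbb R^{n\times p}$, polyhedral cones $K(j)\subset\mathbb R^p$, and functions
$$\varphi_j(t)=t^TQ_jt-2c_j^Tt,\qquad Q_j=Q_j^T,\qquad t^TQ_jt\ge0\ \text{ on }K(j).$$
For a vector $\mathbf p=(p_j,\,j\in J)$ of positive integers, put
$$\Delta=\Big\{y=(y_{kj})\ge0:\ \sum_{k=1}^{p_j}y_{kj}=1,\ j\in J\Big\},\qquad \kappa=\kappa(\mathbf p)=\dim\Delta .$$
The problem $P(\mathbf p)$, in the variables $\xi=(x,t_{kj},y_{kj},\mu_i)$, is
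$$
\begin{aligned}
&\min\ F(\xi):=\tfrac12x^TDx+\tfrac12\sum_{j\in J}\sum_{k=1}^{p_j}y_{kj}\varphi_j(t_{kj})-\sum_{i\in I}\omega_i\mu_i,\\
&\text{s.t. }\ Dx+\sum_{j\in J}A_ju_j+\sum_{i\in I}q_i\mu_i+c=0,\quad\text{where } u_j:=\sum_{k=1}^{p_j}y_{kj}t_{kj},\\
&\qquad\ y\in\Delta,\qquad t_{kj}\in K(j),\qquad \mu_i\ge0,\ i\in I_2 .
\end{aligned}\tag{1}
$$
This is problem (8) of [7], with $Q_j=-D_j$ and the total weights $m_j$ scaled to one. We denote its optimal value by $val(\mathbf p)$, and the set of the weight vectors $y$ of its optimal solutions by $Y(\mathbf p)$.

A vector $\mathbf p$ is *right* if $P(\mathbf p)$ has an optimal solution $\xi^0$ with the following properties.

*Property 1.* All weights $y^0_{kj}$ are positive.

*Property 2.* The vectors $A_j(t^0_{kj}-t^0_{1j})$, $k\ge2$, $j\in J$, together with the $q_i$ such that $i\in I_1$ or $\mu_i^0>0$, are linearly independent.

*Property 3.* If $y^0_{kj}>0$, then $t^0_{kj}$ is a global minimizer of $\Psi_j(t):=\frac12\varphi_j(t)-x^{0T}A_jt$ on $K(j)$.

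Assumption 1 of [7] says that the multiplier of the vector equation in (1) is unique. Assumption 2 says that $t^TQ_jt>0$ on $K(j)\setminus\{0\}$.

**Definition 1.** The data are *standard* if $D$ is the identity matrix, $I=\emptyset$, $K(j)=\mathbb R^p_+$ for all $j$, and Assumption 2 holds.

Standard data satisfy Assumption 1 by [7, Remark 1], and for them $x=-c-\sum_jA_ju_j$.

We will perturb standard data by changing $Q_j$ and $c$ and by adding a term $\sum\beta_{kj}y_{kj}$ to $F$. Collect these quantities in $\theta=((Q_j),c,\beta)$. Let $\theta^0$ correspond to the given problem, and let $V(\theta)$ be the optimal value.

**Lemma 2.1.** *Let the data be standard. For $\theta$ near $\theta^0$, optimal solutions exist and $V$ is continuous. The set $Y(\mathbf p)$ is compact. If all optimal solutions for $\theta^0$ have the same component $x^0$, then the optimal components $x$ for $\theta$ tend to $x^0$ as $\theta\to\theta^0$.*

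*Proof.* In the variables $r_{kj}=\sqrt{y_{kj}}\,t_{kj}\ge0$, the objective becomes
$$\tfrac12\Big\|c+\sum_{j,k}\sqrt{y_{kj}}A_jr_{kj}\Big\|^2+\sum_{j,k}\Big(\tfrac12r_{kj}^TQ_jr_{kj}-\sqrt{y_{kj}}\,c_j^Tr_{kj}+\beta_{kj}y_{kj}\Big).$$
By Assumption 2, it tends to $+\infty$ as $\|r\|\to\infty$, uniformly in $y\in\Delta$ and in $\theta$ near $\theta^0$. At its minimizers, $y_{kj}=0$ implies $r_{kj}=0$, so they come from feasible solutions. Thus we are minimizing a jointly continuous function on a fixed compact set, and $x$ depends continuously on $(\theta,y,r)$. All the assertions follow. ■

The next proposition records the structure that Property 3 provides. Its proof uses the computation of [7, Theorem 3.6].

**Proposition 2.2.** *Let the data be standard, and let a feasible solution $\xi^0$ have Property 3. Then $F(\xi)\ge F(\xi^0)+\frac12\|x-x^0\|^2$ for every feasible $\xi$, and $Y(\mathbf p)$ is a finite union of polytopes.*

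*Proof.* Since $\sum_jA_ju_j=-x-c$, we have
$$F(\xi)-F(\xi^0)=\tfrac12\|x-x^0\|^2+\sum_{j,k}y_{kj}\Big(\Psi_j(t_{kj})-\min_{K(j)}\Psi_j\Big).$$
This proves the inequality. It also shows that $\xi$ is optimal if and only if $x=x^0$ and every $t_{kj}$ of positive weight minimizes $\Psi_j$.

The minimizers of $\Psi_j$ form the bounded solution set of a QP problem, hence a finite union of polytopes. Choose one of these polytopes for each pair $(k,j)$. Write $y_{kj}t_{kj}$ as a nonnegative combination of its vertices with coefficients summing to $y_{kj}$. The conditions for optimality are then linear in $y$ and these coefficients. There are finitely many choices, which proves the second assertion. ■

## 3. Simulation of bilinear systems by the problem $P(\mathbf p)$

In this section
$$J=\{0\}\cup J',\qquad m:=|J'|\ge1,\qquad p_0=1,\tag{2}$$
and we omit the constant weight $y_{10}=1$. The sum of the coordinates of a vector $w$ is denoted by $\langle w\rangle$.

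For a family $f=(f_j)$ of maps $f_j:\{1,\dots,p_j\}\to\{1,\dots,p_j\}$, define $f_*:\Delta\to\Delta$ by
$$(f_*y)_{ij}=\sum_{k:\,f_j(k)=i}y_{kj}.$$

For $j\in J'$, let $N_j\subset\{1,\dots,N\}$, and let $w[j]$ be the corresponding subvector of $w\in\mathbb R^N$. Let $L_{ij}$ be matrices with $R$ rows, and let $C$ be a matrix with nonnegative entries. Consider the following system in $(\eta,w)$:
$$L(\eta)w:=\sum_{j\in J'}\sum_{i=1}^{p_j}\eta_{ij}L_{ij}w[j]=0,\qquad w^TCw=0,\qquad \eta\in\Delta,\quad w\ge0,\quad\langle w\rangle=1.\tag{3}$$
Since $\sum_i\eta_{ij}=1$, the equations $L(\eta)w=0$ may also contain constant multiples of the coordinates of $w[j]$.

**Lemma 3.1.** *Given system (3) and $n\ge\max\{|J|,\,R+1+\sum_j|N_j|\}$, there are standard data with the following properties. If the system is rational, they can be computed in time polynomial in its size and $n$.*

*(a) We have $val(\mathbf p)\ge-2m$, with equality if and only if (3) is solvable. In that case, $x$ and $y$ are components of one optimal solution if and only if there are $f$ and $w$ such that $(f_*y,w)$ solves (3) and $x=((-w[j])_{j\in J'},0)$.*

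*(b) For every $\eta\in\Delta$ and every $w\ge0$ with $\langle w\rangle=1$, there is a feasible solution with*
$$x=\big((-w[j])_{j\in J'},\,L(\eta)w,\,0\big),\qquad 2F+4m=\|L(\eta)w\|^2+w^TCw .$$

*(c) For the same data, $P(\mathbf p')$ has an optimal solution with Property 3 whenever $p'_0\ge2$. The vector $(2,1,\dots,1)$ is right.*

*Proof.* For $j\in J'$, let $t=(t^1,\dots,t^{p_j})$ consist of $p_j$ components $t^i\in\mathbb R^{|N_j|}_+$. Set
$$\bar t=\sum_it^i,\qquad\chi(t)=\sum_{i<i'}\langle t^i\rangle\langle t^{i'}\rangle,\qquad\varphi_j(t)=\|\bar t\|^2+\chi(t).\tag{4}$$
For $j=0$, let $t=(v,a,b)\in\mathbb R^N_+\times\mathbb R_+\times\mathbb R_+$, and set
$$\varphi_0(t)=4m\big(\langle t\rangle^2-2\langle t\rangle\big)-2\sum_{j\in J'}\|v[j]\|^2+v^TCv-3m(a-b)^2+ab.\tag{5}$$
The forms (4) are strictly copositive. The quadratic part of (5) is at least
$$4m\langle t\rangle^2-2m\langle v\rangle^2-3m(a+b)^2\ge m\langle t\rangle^2.$$
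So Assumption 2 holds. Put $c=0$, and choose the $A_j$ so that, with $u_0=(v,a,b)$, the equation in (1) reads
$$x=\Big((\bar u_j-2v[j])_{j\in J'},\ \ \sum_{j\in J'}\sum_iL_{ij}u_j^i,\ \ 2m(a-b),\ \ 0,\dots,0\Big).\tag{6}$$
To give all the vectors $t$ the same dimension $p$, append coordinates that do not enter (6) and whose squares are added to $\varphi_j$. They vanish in every branch of positive weight of an optimal solution, and we ignore them.

We use the identities
$$\sum_ky_{kj}\|\bar t_{kj}\|^2=\|\bar u_j\|^2+\sum_ky_{kj}\|\bar t_{kj}-\bar u_j\|^2,\qquad \|u\|^2+\|u-2v\|^2-2\|v\|^2=2\|u-v\|^2 .$$
Since $p_0=1$, we have $t_{10}=u_0$. Therefore
$$
\begin{aligned}
2F+4m={}&\Big\|\sum_{j,i}L_{ij}u^i_j\Big\|^2+v^TCv+4m(\langle u_0\rangle-1)^2+(4m^2-3m)(a-b)^2+ab\\
&+\sum_{j\in J'}\Big[2\|\bar u_j-v[j]\|^2+\sum_ky_{kj}\big(\|\bar t_{kj}-\bar u_j\|^2+\chi(t_{kj})\big)\Big].
\end{aligned}\tag{7}
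$$
Every term on the right is nonnegative.

Given $y\in\Delta$, $f$, and $w\ge0$ with $\langle w\rangle=1$, put $t_{10}=(w,0,0)$. For $j\in J'$, let $t_{kj}$ have $w[j]$ as its component number $f_j(k)$ and zeros elsewhere. Then $u_j^i=(f_*y)_{ij}w[j]$, and (7) equals $\|L(f_*y)w\|^2+w^TCw$. Taking the identity maps for $f$ proves (b). General $f$ gives the "if" assertions of (a).

Conversely, suppose that (7) vanishes. Then $a=b=0$ and $\langle v\rangle=1$. Each $t_{kj}$ of positive weight, $j\in J'$, satisfies $\bar t_{kj}=v[j]$ and $\chi(t_{kj})=0$. Hence it has $v[j]$ as some component $f_j(k)$ and zeros elsewhere. For zero weights, define $f_j(k)$ arbitrarily. The first two terms of (7) now show that $(f_*y,v)$ solves (3), and (6) gives $x$. As the minimum is attained, (a) follows.

For (c), note that $\varphi_0(t)\ge m\langle t\rangle^2-8m\langle t\rangle\ge-16m$, with equality at $(0,4,0)$ and $(0,0,4)$. Give each of these two points the weight $1/2$, and put $t_{kj}=0$ for $j\in J'$. Then $x=0$ and Property 3 holds, so this solution is optimal by Proposition 2.2. For $(2,1,\dots,1)$ it also has Properties 1 and 2, because $A_0(t_{20}-t_{10})\ne0$. ■

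## 4. The sets of optimal weights

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. Call $Y\subset\Delta$ *saturated* if, for all $f$ and all $y\in\Delta$,
$$f_*y\in Y\ \Longrightarrow\ y\in Y .$$
This means that branches may be renumbered, and that a branch may share its weight with unused ones. If all the weights occurring in $Y$ are positive, then $f_*y\in Y$ forces every $f_j$ to be a permutation. In that case saturation is just symmetry.

**Theorem 4.1.** *Let $|J|\ge2$ and $p_j=1$ for some $j$. A set $Y\subset\Delta$ equals $Y(\mathbf p)$ for some standard data, of some dimensions $n$ and $p$, if and only if it is nonempty, compact, semialgebraic and saturated. The data can be chosen so that increasing this $p_j$ to two gives a problem that has an optimal solution with Property 3.*

*Proof.* $\Rightarrow$) The set $Y(\mathbf p)$ is nonempty and compact by Lemma 2.1, and semialgebraic by the Tarski–Seidenberg theorem. Suppose that the weights $f_*y$ and the vectors $t_{ij}$ are optimal. The weights $y$ and the vectors $t_{f_j(k)j}$ give the same $u_j$ and the same value of $F$. Hence $Y(\mathbf p)$ is saturated.

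$\Leftarrow$) Use the notation (2). Every closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities [3, Theorem 2.7.2]. So
$$Y=\bigcup_{l=1}^SY_l,\qquad Y_l=\{\eta\in\Delta:\ g_{lh}(\eta)\ge0\text{ for all }h\}.$$
Let $d$ bound the degrees of the $g_{lh}$, and let $\Gamma$ bound their absolute values on $\Delta$.

The vector $w$ has one coordinate $w_M$ for each monomial $M$ in $\eta$ of degree at most $d$, where $w_1$ corresponds to $M=1$. It has further coordinates $\beta_l,r_l,s_{lh}$. Every $N_j$ contains all the coordinates. Let $\hat g_{lh}(w)$ be obtained from $g_{lh}$ by replacing each $M$ with $w_M$. Take as (3) the system with the equations
$$w_{\eta_{ij}M}=\eta_{ij}w_M\quad(\deg M<d),\qquad \hat g_{lh}(w)+r_l=s_{lh},$$
$$\sum_l\beta_l=w_1,\qquad\sum_lr_l=(S-1)\Gamma w_1,\qquad\sum_l\beta_lr_l=0 .$$
The last one plays the role of $w^TCw=0$.

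Let $(\eta,w)$ be a solution. Then $w_M=M(\eta)w_1$. If $w_1=0$, the equations and $w\ge0$ give $w=0$, which is excluded. So $w_1>0$, and $\beta_l>0$ for some $l$. Then $r_l=0$, and $g_{lh}(\eta)w_1=s_{lh}\ge0$ for all $h$. Thus $\eta\in Y_l$.

Conversely, let $\eta\in Y_l$. Put $w_M=M(\eta)$, $\beta_l=1$ and $r_l=0$. For $l'\ne l$, put $\beta_{l'}=0$ and $r_{l'}=\Gamma$. The equations then determine nonnegative values of the coordinates $s$. Dividing by $\langle w\rangle$ gives a solution.

By Lemma 3.1(a), $Y(\mathbf p)$ consists of those $y$ for which $f_*y\in Y$ for some $f$. Since $Y$ is saturated, this set is $Y$. The last assertion is Lemma 3.1(c). ■

In particular, take any nonempty compact semialgebraic subset of $\mathbb R^\kappa$. Place a small affine copy of it near a point of $\Delta$ whose weights are positive and, for each $j$, distinct. The disjoint union of this copy and its renumberings is a set of optimal weights.

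## 5. The order of growth

Consider standard data for which all optimal solutions of $P(\mathbf p)$ have the same component $x^0$. The *order of growth* is the infimum of the numbers $\alpha>0$ such that, for some $\gamma>0$,
$$F(\xi)\ge val(\mathbf p)+\gamma\|x-x^0\|^\alpha\quad\text{for all feasible $\xi$ with }\|x-x^0\|\le1.\tag{8}$$
For $n\ge|J|$, let $\alpha(n,\mathbf p)$ be the supremum of this order over all such data, the dimension $p$ being arbitrary. Put
$$\delta=\max_{0\le i\le\kappa}2^i\binom ni .$$

We need a case of the multihomogeneous Bézout theorem [10]. Consider $n+i$ polynomial equations in $(x,y)\in\mathbb C^n\times\mathbb C^i$. Suppose that $n$ of them have degree at most one in each of $x$ and $y$, and that the other $i$ have degree at most two and involve only $x$. Then there are at most $2^i\binom ni$ isolated solutions.

**Lemma 5.1.** *Let the data be standard, let $e\in\mathbb R^n$, and let $\theta(\varepsilon)$ be $\theta^0$ with $c$ replaced by $c+\varepsilon e$. There are finitely many nonzero polynomials in $(\varepsilon,v)$, each of degree at most $\delta$ in $v$, such that for every small $\varepsilon$ one of them vanishes at $(\varepsilon,V(\theta(\varepsilon)))$.*

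*Proof.* Let $\mathbb K\subset\mathbb R$ be the countable field generated by the given data. Call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb K$, where each $Q_j$ is represented by its upper triangle. Generic points are dense.

Take an optimal solution for a generic $\theta$ near $\theta^0$. Its *pattern* $\sigma$ consists of the sets $P_j=\{k:y_{kj}>0\}$ and the supports of the vectors $t_{kj}$, $k\in P_j$. Put $k(j)=\min P_j$ and $i=\sum_j(|P_j|-1)\le\kappa$.

By stationarity in the positive coordinates of $t_{kj}$, the vector $Q_jt_{kj}-c_j-A_j^Tx$ vanishes on the support of $t_{kj}$. All principal submatrices of $Q_j$ are nonsingular. Hence $t_{kj}=T_{kj}(x)$, where $T_{kj}$ is an affine map determined by $\sigma$, with coefficients in $\mathbb K(Q)$. Let
$$g_{kj}(x)=\tfrac12\varphi_j(T_{kj}(x))-x^TA_jT_{kj}(x).$$
Feasibility and stationarity in the positive weights give
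$$
\begin{aligned}
x+\sum_j\sum_{k\in P_j}y_{kj}A_jT_{kj}(x)&=-c,\\
g_{kj}(x)-g_{k(j)j}(x)&=\beta_{k(j)j}-\beta_{kj},\qquad k\in P_j\setminus\{k(j)\},\ j\in J.
\end{aligned}\tag{9}
$$
After eliminating the weights $y_{k(j)j}$, this is a system of $n+i$ equations in $n+i$ unknowns.

The right-hand sides of (9) are algebraically independent over $\mathbb K(Q)$. They lie in the field generated over $\mathbb K(Q)$ by any complex solution. Comparing transcendence degrees, we see that every complex solution is algebraic over $\mathbb K(\theta)$. The solution set is therefore countable, and so, being an algebraic set, it is finite. By the Bézout bound it has at most $\delta$ points.

After the substitution $t_{kj}=T_{kj}(x)$, the objective is a polynomial $F_\sigma(x,y)$ over $\mathbb K(\theta)$. The product of $v-F_\sigma(x,y)$ over all solutions of (9) is invariant under conjugation over $\mathbb K(\theta)$. So its coefficients lie in that field. Clearing denominators gives a nonzero polynomial $R_\sigma(\theta,v)$ over $\mathbb K$ of degree at most $\delta$ in $v$.

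For every generic $\theta$, the field $\mathbb K(\theta)$ is the field of rational functions in the coordinates of $\theta$. Hence one polynomial $R_\sigma$ serves all generic points with the pattern $\sigma$. There are finitely many patterns. By density and Lemma 2.1,
$$\prod_\sigma R_\sigma(\theta,V(\theta))=0\quad\text{for all $\theta$ near }\theta^0.\tag{10}$$

Choose $\theta^1$ such that no $R_\sigma(\theta^0+\theta^1,\cdot)$ is the zero polynomial. Then we can write
$$R_\sigma(\theta(\varepsilon)+\tau\theta^1,v)=\tau^{a_\sigma}\tilde R_\sigma(\varepsilon,\tau,v),\qquad\tilde R_\sigma(\varepsilon,0,v)\not\equiv0,$$
with polynomials $\tilde R_\sigma$. Substitute this into (10), cancel the powers of $\tau$, and let $\tau\to0$. The polynomials $\tilde R_\sigma(\varepsilon,0,v)$ have the required properties. ■

**Theorem 5.2.** *For every $\mathbf p$ and $n\ge|J|$, we have $\alpha(n,\mathbf p)\le1+\delta$. If moreover $p_j=1$ for some $j$ and $1\le\kappa<n/4$, then*
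$$2\Big(\frac n{3\kappa}\Big)^\kappa\le2\Big\lfloor\frac{n-1}{2\kappa}\Big\rfloor^\kappa\le\alpha(n,\mathbf p)\le1+2^\kappa\binom n\kappa\le1+\Big(\frac{6n}\kappa\Big)^\kappa .$$

*Proof. Upper bound.* Let $e$ be a coordinate vector or its negative, and put
$$v(\varepsilon)=\min_\xi\big[F(\xi)-\varepsilon e^T(x-x^0)\big]-val(\mathbf p).$$
Replacing $c$ by $c+\varepsilon e$ replaces $x$ by $x-\varepsilon e$, and so replaces $F$ by $F-\varepsilon e^Tx+\varepsilon^2/2$. Thus $v(\varepsilon)$ differs from $V(\theta(\varepsilon))$ by a polynomial in $\varepsilon$. By Lemma 5.1, some nonzero polynomial $\sum a_{hl}\varepsilon^hv^l$, with $l\le\delta$, vanishes at $(\varepsilon,v(\varepsilon))$ along a sequence $\varepsilon\downarrow0$.

If $x_\varepsilon$ belongs to a minimizer, then $0\ge v(\varepsilon)\ge-\varepsilon\|x_\varepsilon-x^0\|$. So $v(\varepsilon)=o(\varepsilon)$ by Lemma 2.1. The function $v$ is semialgebraic. By its Puiseux expansion, either it vanishes for all small $\varepsilon>0$, or it is asymptotic to a negative multiple of $\varepsilon^\rho$ with $\rho>1$.

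In the second case, two terms of the polynomial must have the same order. That is, $h+l\rho=h'+l'\rho$ with $l\ne l'$. Hence $\rho$ is a fraction with denominator at most $\delta$, and $\rho\ge1+1/\delta$.

Consequently, for large $C$ and all $2n$ choices of $e$,
$$v(\varepsilon)\ge-C\varepsilon^{1+1/\delta}\qquad\text{for }0\le\varepsilon\le(2C)^{-\delta}.$$
Let $\xi$ be feasible with $r:=\|x-x^0\|_\infty\le1$. Choose $e$ with $e^T(x-x^0)=r$, and put $\varepsilon=(r/2C)^\delta$. Then
$$F(\xi)-val(\mathbf p)\ge\varepsilon r-C\varepsilon^{1+1/\delta}=\tfrac12(2C)^{-\delta}r^{1+\delta}.$$
This proves $\alpha(n,\mathbf p)\le1+\delta$. For $1\le\kappa<n/4$ we have $\delta=2^\kappa\binom n\kappa\le(6n/\kappa)^\kappa$.

*Lower bound.* Use the notation (2), and put $d=\lfloor(n-1)/2\kappa\rfloor\ge2$. Then $n\le2\kappa(d+1)\le3\kappa d$, which gives the first inequality.

Let $s_1,\dots,s_\kappa$ be the quantities $\eta_{ij}-1/p_j$ with $i\ge2$. Let $w$ have the coordinates $w_0$ and $w_{l,h}$, where $1\le l\le\kappa$ and $1\le h<d$. If $p_j\ge2$, let $N_j$ contain $w_0$ and those $w_{l,h}$ for which $s_l$ belongs to the index $j$. Otherwise let $N_j$ be empty. Take $C=0$ in (3), and take the equations
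$$w_{l,h}=s_lw_{l,h-1},\qquad1\le l\le\kappa,\quad1\le h\le d,\tag{11}$$
where $w_{l,0}$ stands for $w_0$, $w_{l,d}$ stands for $s_{l+1}w_0$, and $s_{\kappa+1}=0$. Since $R+1+\sum|N_j|\le2\kappa d+1\le n$, Lemma 3.1 applies.

In a solution we have $w_0\ne0$, since otherwise $w=0$. Then (11) gives $s_{l+1}=s_l^d$ for all $l$, and so $s=0$. Hence (3) has exactly one solution, in which $w_0=1$ and all other coordinates of $w$ vanish. By Lemma 3.1(a), the optimal component $x^0$ is unique.

For small $\tau>0$, put $s_l=\tau^{d^{l-1}}$ for $l\le\kappa$ and $w_{l,h}=s_l^hw_0$ for $h<d$, where $w_0$ is determined by $\langle w\rangle=1$. Only the last equation of (11) is violated. Lemma 3.1(b) gives feasible solutions with
$$F-val(\mathbf p)=\tfrac12w_0^2\tau^{2d^\kappa},\qquad\|x-x^0\|\ge w_{1,1}=\tau w_0 .$$
As $\tau\to0$, we have $w_0\to1$ and $x\to x^0$. So (8) requires $\alpha\ge2d^\kappa$. ■

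For $\kappa=0$, the upper bound gives the quadratic growth of QP problems. For fixed $\kappa\ge1$ and some $p_j=1$, the worst-case order is $\Theta(n^\kappa)$. In the example just constructed, one additional branch restores quadratic growth, by Lemma 3.1(c) and Proposition 2.2.

## 6. On the complexity of the problem $P(\mathbf p)$

We now allow general rational data and write $\mathbf p$ in unary. Consider two decision problems.

**VALUE.** Given a rational $\gamma$, is there a feasible $\xi$ with $F(\xi)\le\gamma$?

**DESCENT.** Given a rational feasible $\xi^0$, does $\xi^0$ fail to be a local minimizer?

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of systems of polynomial equations and inequalities. It contains NP, and it clearly contains VALUE. We use the following result [1].

*It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X=1$, $X+X'=X''$ and $XX'=1$ has a solution with all variables in $[1/2,2]$ (the problem ETR-INV).*

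To cover vectors $\mathbf p$ with no entry equal to one, we need a second construction. The next lemma is proved in Appendix A.

**Lemma 6.1.** *Let $\Pi$ be the subset of the cube $[-1,1]^N$ defined by given rational linear equations. Let $\psi_{kj}$, $1\le k\le p_j$, $j\in J$, be rational quadratic polynomials with $\psi_{kj}\ge1$ on the cube. Put*
$$G(z)=\sum_{j\in J}\Big(\sum_{k=1}^{p_j}\sqrt{\psi_{kj}(z)}\Big)^2 .$$
*In polynomial time one can construct data with $D=0$ and $I=\emptyset$ that satisfy Assumption 2 and have the following property. There are continuous maps $\xi\mapsto z(\xi)$ and $z\mapsto\xi(z)$ between the feasible set and $\Pi$ such that*
$$z(\xi(z))=z,\qquad2F(\xi)\ge G(z(\xi)),\qquad2F(\xi(z))=G(z).$$
*If $0\in\Pi$ and all ratios $\psi_{kj}(0)/\psi_{1j}(0)$ are squares of rationals, then $\xi(0)$ and $G(0)$ are rational and computable in polynomial time.*

**Lemma 6.2.** *Let $s_r(z)$ and $v_r(z)$, $1\le r\le R$, be rational linear forms of absolute value at most one on the cube. Put $h_r=v_r-s_r^2$. Let $\kappa(\mathbf p)\ge3R^2$ and $\varepsilon\in\{0,10^{-7}\}$. In polynomial time one can construct polynomials $\psi_{kj}$ as in Lemma 6.1, including the condition on the ratios, such that on the cube $G(z)-G(0)$ has the sign of $H(z)-H'(z)$, where*

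- *$H\ge10^{-6}\|h\|^2$, and $H=0$ if $h=0$;*
- *$0\le H'\le\varepsilon v_R^2$, and $H'>0$ if $\varepsilon v_R\ne0$.*

*Proof.* Put $a_r=3+s_r\in[2,4]$ and $b_r=9+6s_r+v_r\in[2,16]$. Then $h_r=b_r-a_r^2\in[-2,1]$. Every $\psi_{kj}$ not specified below is the constant 1. Since $\kappa\ge3R^2$, one of the following two cases occurs.

*Case 1: some $p_j\ge3R+1$.* Put
$$\ell_{r1}=a_r\in[2,4],\qquad\ell_{r2}=1+a_r\in[3,5],\qquad\ell_{r3}=a_r+b_r\in[4,20],$$
and $\ell_0=29R+2-\sum_{r,i}\ell_{ri}\ge2$. Assign to the index $j$ the polynomial $\ell_0^2-\varepsilon v_R^2$ and, for each $r$, the three polynomials
$$\ell_{r1}^2+\frac{h_r}{100},\qquad\ell_{r2}^2-\frac{h_r}{100},\qquad\ell_{r3}^2-\frac{h_r}{100}.$$
Let $H_r$ be the sum of the square roots of these three polynomials, minus $\sum_i\ell_{ri}$. We have
$$\frac1{\ell_{r1}}-\frac1{\ell_{r2}}-\frac1{\ell_{r3}}=\frac{h_r}{\ell_{r1}\ell_{r2}\ell_{r3}},\qquad\sqrt{\ell^2+\tau}\ge\ell+\frac\tau{2\ell}-\frac{\tau^2}{2\ell^3}\quad(\ell>0,\ \tau\ge-\ell^2).$$
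Since $\ell_{r1}\ell_{r2}\ell_{r3}\le400$ and $\sum_i\ell_{ri}^{-3}<1/5$, it follows that
$$H_r\ge\Big(\frac1{80000}-\frac1{100000}\Big)h_r^2\ge10^{-6}h_r^2 .$$
Take $H=\sum_rH_r$ and $H'=\ell_0-\sqrt{\ell_0^2-\varepsilon v_R^2}$. Then $\sum_k\sqrt{\psi_{kj}(z)}$ equals its value at $z=0$ plus $H-H'$. Also, every $\psi_{kj}(0)$ is a square.

*Case 2: there are distinct indices $j_0,\dots,j_R$ with all $p_{j_r}\ge2$.* For $1\le r\le R$, put $e_r=(1,a_r)$, $e'_r=(a_r,b_r)$ and $\pi_r=p_{j_r}-1$. Both vectors have norm at most 17. Assign to $j_r$ the polynomial $\|e_r\|^2$ and $\pi_r$ copies of $\|e'_r\|^2$. Let all the polynomials of $j_0$ equal
$$1+p_{j_0}^{-2}\Big(\Gamma-\sum_{r=1}^R\|e_r+\pi_re'_r\|^2-\varepsilon v_R^2\Big),\qquad\Gamma=1+\sum_{r=1}^R(17p_{j_r})^2 .$$
Then $G(z)-G(0)=H-\varepsilon v_R^2$, where, by Lagrange's identity,
$$H=\sum_r2\pi_r\big(\|e_r\|\|e'_r\|-e_r^Te'_r\big)=\sum_r\frac{2\pi_rh_r^2}{\|e_r\|\|e'_r\|+e_r^Te'_r}\ge\frac{\|h\|^2}{289}.$$
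At $z=0$ we have $e'_r=3e_r$, so the ratios are squares. ■

**Theorem 6.3.** *(a) For every constant $\kappa_0$, the problems VALUE and DESCENT restricted to $\kappa(\mathbf p)\le\kappa_0$ belong to NP.*

*Let $\mathbf p^1,\mathbf p^2,\dots$ be parameter vectors such that $\kappa(\mathbf p^s)\ge s$ and $\mathbf p^s$ can be written in unary in time polynomial in $s$.*

*(b) Restricted to these vectors, VALUE and DESCENT are $\exists\mathbb R$-hard, even for data with $D=0$ and $I=\emptyset$ that satisfy Assumption 2.*

*(c) If every $\mathbf p^s$ has an entry equal to one, then VALUE is also $\exists\mathbb R$-hard for these vectors and standard data.*

*Proof.* Part (a) is proved in Appendix B.

(b) Given an instance of ETR-INV, introduce a variable $X_0$ and, for each original variable $X$, a variable $\tilde X$. Replace the equations by the quadratic forms
$$(X-X_0)^2,\qquad(X+X'-X'')^2,\qquad XX'-X_0^2 .$$
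Add the form $(2X-X_0)(2X_0-X)-\tilde X^2$ for each $X$. At a common zero with $X_0=0$, all the variables vanish. We thus obtain quadratic forms $g_l(\sigma)$, $\sigma\in\mathbb R^\nu$, that have a nontrivial common zero if and only if the instance is solvable.

Let $s_1,\dots,s_{R-1}$ be the linear forms $(\sigma_a+\sigma_b)/2$, $a\le b$. Their squares span the quadratic forms, so $g_l=\sum_{r<R}\gamma_{lr}s_r^2$ with rational $\gamma_{lr}$. Put
$$z=(\sigma,v_1,\dots,v_R),\qquad s_R=\frac1R\sum_{r<R}v_r .$$
Let $\Pi$ be the part of the cube on which $\sum_{r<R}\gamma_{lr}v_r=0$ for all $l$. We apply Lemmas 6.1 and 6.2 with $\mathbf p=\mathbf p^{3R^2}$.

For VALUE, take $\varepsilon=0$ and add to $\Pi$ the equation $\sum_{r<R}v_r=1$. A feasible $\xi$ with $2F(\xi)\le G(0)$ exists if and only if $h=0$ at some point of this polytope. Such a point gives a nontrivial common zero of the $g_l$. Conversely, a nontrivial common zero, scaled so that $\sum_{r<R}s_r^2=1$, gives such a point.

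For DESCENT, take $\varepsilon=10^{-7}$, the original $\Pi$, and $\xi^0=\xi(0)$. By Lemma 6.1, $\xi^0$ is a local minimizer if and only if $0$ is a local minimizer of $G$ on $\Pi$.

Suppose that the $g_l$ have a nontrivial common zero. Its small multiples give points of $\Pi$, arbitrarily close to $0$, with $h=0$ and $v_R>0$. At these points $G<G(0)$.

Suppose that they have none. Then $\|\sigma\|^2=O(\|g(\sigma)\|)$ by homogeneity and compactness. On $\Pi$ we have $g_l(\sigma)=-\sum_{r<R}\gamma_{lr}h_r$, so $\|\sigma\|^2=O(\|h\|)$. It follows that $v_r=h_r+s_r^2=O(\|h\|)$ for $r<R$, and hence $s_R=O(\|h\|)$. Near $z=0$ we therefore get $|v_R|\le|h_R|+s_R^2\le2\|h\|$ and
$$H-H'\ge(10^{-6}-4\cdot10^{-7})\|h\|^2\ge0 .$$
So $0$ is a local minimizer.

(c) Let the instance of ETR-INV have $\nu$ variables, and take $\mathbf p=\mathbf p^\nu$. Represent the variables as $X=2\nu\eta_{ij}$, using distinct weights with $i\ge2$. Every point of $[1/2,2]^\nu$ arises from some $\eta\in\Delta$. Let $w$ have the coordinates $w_0$ and $w_X,w'_X,w''_X$, all belonging to every $N_j$. Impose
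$$w_X=Xw_0,\qquad2w_X-w_0=w'_X,\qquad2w_0-w_X=w''_X .$$
Write the given equations as $w_X=w_0$, $w_X+w_{X'}=w_{X''}$ and $Xw_{X'}=w_0$. Since $w_0=0$ would force $w=0$, the resulting system (3) is solvable if and only if the instance is. Apply Lemma 3.1(a) with $\gamma=-2m$. ■

Part (b) covers, for example, a single active index, and the case where all $p_j=2$.

## 7. Example

Let $J=\{0,1\}$ and $\mathbf p=(1,3)$. Apply Lemma 3.1 with $N=3$ and $C=0$ to the equations
$$w-\langle w\rangle\eta=0,\qquad5\eta^Tw-2\langle w\rangle=0 .$$
Write $u_1$ as a $3\times3$ matrix $U$ with columns $u_1^i$, and let $\mathbf 1=(1,1,1)^T$. The function $\varphi_1$ is given by (4), and
$$\varphi_0(t)=4\langle t\rangle^2-8\langle t\rangle-2\|v\|^2-3(a-b)^2+ab,\qquad t=(v,a,b),$$
$$x=\big(U\mathbf 1-2v,\ \ U\mathbf 1-U^T\mathbf 1,\ \ 5\operatorname{tr}U-2\,\mathbf 1^TU\mathbf 1,\ \ 2(a-b)\big)\in\mathbb R^8 .$$

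The solutions of (3) are the pairs $w=\eta$ with $\|\eta\|^2=2/5$. They lie in the relative interior of $\Delta$, because $\|\eta\|^2\ge1/2$ on its boundary. Hence $val(1,3)=-2$, and
$$Y(1,3)=\{y:\ y_1+y_2+y_3=1,\ \ y_1^2+y_2^2+y_3^2=2/5\}$$
is a circle. The optimal vectors $x=(-y,0)$ also form a circle.

The data are rational, but no optimal solution is. Indeed, the numbers $d_i=y_i-1/3$ satisfy $d_1^2+d_1d_2+d_2^2=1/30$. A nonzero value of this form at a rational point contains the prime 2 to an even power.

In contrast, the vector $(2,1)$ is right. For it, and for $(2,3)$, the optimal value is $-8$ and the only optimal $x$ is $0$.

## 8. Conclusions

We have studied how far the theory of [7] can be brought toward that of QP when $\mathbf p$ need not be right.

- For standard data with some $p_j=1$, the set of optimal weights is subject to no restrictions except nonemptiness, compactness, semialgebraicity and saturation.
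- In the same class, with a unique optimal $x$ and $1\le\kappa<n/4$, the worst-case order of growth is $(\Theta(n/\kappa))^\kappa$. Under Property 3 it is at most two.
- Unless $\mathrm{NP}=\exists\mathbb R$, the first order conditions of [7] cannot be completed, for all $\mathbf p$, to a criterion of local optimality whose violation has a polynomially checkable certificate. For bounded $\kappa$ such certificates exist.

The algorithm of [7] starts from $p_j=n+2$ and decreases the parameters while preserving Property 3. Our lower bounds do not concern that starting problem. They show what a method may meet if it instead increases the parameters from small values.

It remains open which of the lower bounds hold for standard data when all $p_j\ge2$. The exact value of $\alpha(n,\mathbf p)$ is also open.

## Appendix A. Proof of Lemma 6.1

Let $\mathcal C=\{(\lambda,z):\|z\|_\infty\le\lambda\}$, and write $\lambda(\cdot)$ for the first coordinate. Let $\hat\psi_{ij}$ be the quadratic form with $\hat\psi_{ij}(1,z)=\psi_{ij}(z)$. Then $\hat\psi_{ij}\ge\lambda^2$ on $\mathcal C$.

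Let the integer $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each $\psi_{ij}$. Then $\psi_{ij}\le\Lambda$ on the cube, and $\hat\psi_{ij}$ is $2\Lambda$-Lipschitz for $\|\cdot\|_\infty$ on the unit ball of that norm.

Put $K(j)=\mathcal C^{p_j}$, appending coordinates constrained to zero so that all dimensions agree. For $t=(t^1,\dots,t^{p_j})$, set
$$\varphi_j(t)=\sum_i\hat\psi_{ij}(t^i)+M_j\chi(t),\qquad\chi(t)=\sum_{i<i'}\lambda(t^i)\lambda(t^{i'}),\qquad M_j=2p_j^5\Lambda^2 .$$
Assumption 2 holds. Take $D=0$ and $I=\emptyset$. Let the equation in (1) say that all the components $u^i_j$ equal one vector $(1,z)$, and that $z$ satisfies the equations of $\Pi$. Add zero rows if necessary to have $n\ge|J|$. Since $u_j^i\in\mathcal C$, this defines a continuous map $z(\xi)\in\Pi$.

For $z\in\Pi$, define $\xi(z)$ as follows. Put $x=0$ and
$$y_{kj}=\sqrt{\psi_{kj}(z)}\Big/\sum_i\sqrt{\psi_{ij}(z)} .$$
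Let $t_{kj}$ have $(1,z)/y_{kj}$ as its $k$th component and zeros elsewhere. All the assertions of the lemma are now immediate, except the inequality $2F(\xi)\ge G(z(\xi))$.

To prove it, fix a feasible $\xi$ and an index $j$. Drop $j$ from the notation and write $\pi=p_j$. We must show that
$$S:=\sum_ky_k\varphi(t_k)\ge\Big(\sum_i\sqrt{\psi_i(z)}\Big)^2 .$$
The right-hand side is at most $\pi^2\Lambda$, so we may assume $S\le\pi^2\Lambda$.

Put $a_k=y_kt_k$ and $\vartheta=\sum_k\chi(a_k)$. Since $S=\sum_{y_k>0}\varphi(a_k)/y_k$, we have $\vartheta\le S/M<\pi^{-2}$.

For each $i$ we have $\sum_ka_k^i=(1,z)$, so $\lambda(a_k^i)\ge1/\pi$ for some $k$. Because $\vartheta<\pi^{-2}$, no $k$ serves two different values of $i$. After renumbering the branches, $\lambda(a_i^i)\ge1/\pi$ for all $i$. It follows that $y_i>0$ and
$$\frac1{y_i}\le\frac S{\varphi(a_i)}\le\pi^4\Lambda,\qquad\sum_i\|a_i^i-(1,z)\|_\infty\le\sum_k\sum_{i\ne k}\lambda(a_k^i)\le\pi\vartheta .$$
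Therefore
$$S\ge\sum_i\frac{\hat\psi_i(a_i^i)}{y_i}+M\vartheta\ge\sum_i\frac{\psi_i(z)}{y_i}+(M-2\pi^5\Lambda^2)\vartheta=\sum_i\frac{\psi_i(z)}{y_i}.$$
Since $\sum_iy_i=1$, the Cauchy–Schwarz inequality completes the proof. ■

## Appendix B. Proof of Theorem 6.3(a)

We extend the idea of [13], certification through a linear system, to systems with a bounded number of real parameters.

Write $\xi=(y,\zeta)$, where $\zeta$ collects all the variables other than the weights. For DESCENT let $\xi^0=(y^0,\zeta^0)$, and for VALUE put $\zeta^0=0$. Let $Z$ be the set of triples $(y,\rho,\gamma)$ for which some feasible $(y,\zeta)$ satisfies $\|\zeta-\zeta^0\|_\infty\le\rho$ and $F\le\gamma$. After eliminating one weight for each $j$, such a triple has at most $\kappa_0+2$ coordinates.

For fixed $(y,\rho)$ we have a QP problem
$$\min\ \tfrac12\zeta^TW\zeta+g^T\zeta\quad\text{s.t.}\quad B\zeta\le b .$$
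Its feasible set is compact, and its coefficients are affine in $(y,\rho)$. So a triple with $y\in\Delta$ lies in $Z$ if and only if this problem has a Karush–Kuhn–Tucker pair $(\zeta,\lambda)$ of value at most $\gamma$. At such a pair, the value equals $\frac12(g^T\zeta-b^T\lambda)$.

Fix, for each constraint, whether its slack or its multiplier vanishes. The conditions then form a linear system. Write it as a system of equations in nonnegative unknowns, with coefficients affine in $(y,\rho,\gamma)$. If it is solvable, it has a basic solution, which Cramer's rule computes from a nonsingular, possibly empty, square submatrix.

A certificate $\mathfrak c$ consists of the complementarity pattern and the position of this submatrix. Let $Z_{\mathfrak c}$ be the set of triples with $y\in\Delta$ for which the submatrix is nonsingular and the vector given by Cramer's rule solves the whole system. Then $Z=\bigcup_{\mathfrak c}Z_{\mathfrak c}$.

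The determinants involved are polynomials in a bounded number of variables, of polynomial degree and bit size. They can be computed in polynomial time by interpolation. Hence so can a quantifier-free description of $Z_{\mathfrak c}$.

The answer to VALUE is positive if and only if some $Z_{\mathfrak c}$ contains a triple with the given $\gamma$. The answer to DESCENT is positive if and only if, for every $\varepsilon>0$, the set $Z$ contains a triple with
$$\|y-y^0\|_\infty\le\varepsilon,\qquad\rho\le\varepsilon,\qquad\gamma<F(\xi^0).$$
As there are finitely many certificates, this holds if and only if it holds for a single $Z_{\mathfrak c}$.

In both cases, checking a certificate means deciding a first order sentence over the reals in a bounded number of variables. This can be done in polynomial time [12]. ■
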